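# On the monogamy of causal structures: when interrupting edges says more than splitting vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang and Wolfe bound the distributions that a causal graph can produce in any generalized probabilistic theory by a hierarchy of models. In their visible-vertex-split model, an intervention sends one value to all children of a variable. In their maximal interruption model, each child may receive its own value. They exhibit a graph on which the second model is smaller, and attribute the gap to the monogamy of nonlocality. We ask which graphs have such a gap. For interventional data, we give a necessary and sufficient criterion, checkable in polynomial time, for every graph with parentless latent variables. It identifies three obstructions, of which the familiar monogamy is one. For observational data, we classify all graphs with one latent variable and all graphs with no directed edge inside a district. We then allow hidden mediators and show that exactly one obstruction survives them. With a single latent source and pairwise mediators, BoxWorld realizes exactly the visible-vertex-split model.

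## I. Introduction

A causal graph with latent variables restricts the statistics of its observed variables. Some restrictions, such as Bell inequalities, depend on the physics of the latent systems. Others hold in every generalized probabilistic theory (GPT) [2, 3]. A violation of the second kind refutes the graph itself, so it is useful to know which graphs impose which restrictions.

Zhang, Wang and Wolfe [1] organize these restrictions into a hierarchy that includes

$$\mathcal{GPT}(G)\subseteq\mathcal{MI}(G)\subseteq\mathcal{VVS}(G)\subseteq\mathcal{NM}(G).\tag{1}$$

Here $\mathcal{NM}$ is the nested Markov model. The visible-vertex-split model $\mathcal{VVS}$ requires consistent predictions for interventions on vertices [4]. The maximal interruption model $\mathcal{MI}$ requires them for interventions on individual edges [5, 6]. Following Ref. [1], we refer to the additional constraints of $\mathcal{MI}$ as *monogamy*.

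Two facts about this gap are given in Ref. [1]. It vanishes if no observed variable has two children. It is present in an extended Bell scenario taken from Centeno and Wolfe [7], because nonlocal correlations cannot be shared with a third party [8–10]. Which other graphs have the gap? Is nonlocality always its cause? Does $\mathcal{VVS}$ describe any physics when the gap is present?

In this work we answer the first question for interventional data (Theorem 1) and, in two broad classes of graphs, for observational data (Corollary 1 and Theorem 2). The answer to the second question is no: one obstruction comes from the independence of sources alone. It is the only one that persists when causal influences may pass through hidden mediators (Theorem 3). This leads to an exact physical interpretation of $\mathcal{VVS}$ for one latent source (Theorem 4).

Earlier comparisons of causal models concern other levels of the hierarchy. Evans characterized the classical models without inequality constraints [11], and Becsi and Hoban identified the nested Markov model of a tree-shaped correlation scenario with a quasiprobabilistic model [12]. The closest work is Ref. [7], which shows by examples that mediators can lift monogamy relations. To our knowledge, the gap between $\mathcal{MI}$ and $\mathcal{VVS}$ has not been classified before.

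## II. Results

### A. Basic concepts

Let $G$ be a directed acyclic graph (DAG) with observed vertices $V$ and finite alphabets $\mathcal X_v$. Until Sec. II D, all latent vertices are parentless. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for observed parents and children, and $\mathrm{pa}(S)=\bigcup_{v\in S}\mathrm{pa}(v)$.

Let $\Gamma$ be the undirected graph on $V$ that joins two vertices when they share a latent parent. The words *adjacent*, *connected* and *component* refer to $\Gamma$ and its induced subgraphs. The components of $V$ are the *districts*.

**Definition 1 (Kernels).** A *split kernel* is a probability kernel $q(a|y)$ with $a,y\in\mathcal X_V$. Here $a_v$ is the outcome of $v$, and $y_v$ is the value sent to the children of $v$. For every $S\subseteq V$, we require:

- **(K1)** The marginal $q_S$ depends on $y$ only through $y_{\mathrm{pa}(S)}$.
- **(K2)** The marginal on $S$ is the product of the marginals on the components of $S$.

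An *interrupted kernel* $Q(a|(y^v)_{v\in V})$ gives each vertex its own list $y^v\in\mathcal X_{\mathrm{pa}(v)}$ of parent values. It must satisfy (K2), and $Q_S$ may depend only on $(y^v)_{v\in S}$. It *extends* $q$ if it equals $q(\cdot|y)$ whenever $y^v=y_{\mathrm{pa}(v)}$ for all $v$.

These are the ordinary Markov properties, in factorized form [13], of the graphs $\mathsf{VVSplit}(G)$ and $\mathsf{MaxInt}(G)$ of Ref. [1]. That reference leaves some observed roots unsplit, which makes no difference because one can condition on a root.

Thus $\mathcal{VVS}(G)$ consists of the distributions $p(a)=q(a|a)$, and $\mathcal{MI}(G)$ consists of those obtained from a kernel $q$ that has an extension. An experimenter who records each variable before overwriting it sees all of $q$. A passive observer sees only $p$. Equality of two models always means equality for all finite alphabets.

We use two results of Ref. [1]: the inclusions (1), which hold for all DAGs, and the equality $\mathcal{GPT}(G)=\mathcal{MI}(G)$ when $G$ has one latent vertex (Proposition 4 there).

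### B. A criterion for interventional data

Suppose that two children of $x$ are sent different values. Each must keep its correlations with the vertices that are not children of $x$. A conflict can arise when both are attached to the same group of such vertices.

**Definition 2 (Bridge).** For $C\subseteq V$, let $\partial C$ be the set of vertices outside $C$ that are adjacent to it. A *bridge* of $x\in V$ is a component $C$ of $V\setminus\mathrm{ch}(x)$ with $|\partial C|\ge2$.

Note that $\partial C\subseteq\mathrm{ch}(x)$.

**Theorem 1 (Interventional classification).** *Every split kernel of $G$ has an extension if and only if, for every bridge $C$ and all distinct $u,v\in\partial C$:*

- **(B1)** *$u$ and $v$ are adjacent;*
- **(B2)** *every vertex of $C$ is adjacent to $u$ or to $v$;*
- **(B3)** *$\mathrm{pa}(C)\subseteq\mathrm{pa}(u)\cap\mathrm{pa}(v)$.*

The conditions can be checked in polynomial time. If $\Gamma$ is a forest, they say that the children of each vertex form a connected set within each tree. The example of Ref. [1] violates (B3).

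We prove necessity here, since it displays the three obstructions.

*Proof of necessity.* Let $C$ be a bridge of $x$ and let $u,v\in\partial C$ be distinct. The vertices of $C$ output independent uniform bits, whose parity we call $\alpha$. Vertices outside $C\cup\{u,v\}$ output $0$. Write $\xi=y_x$. Here and below, a received symbol for which no rule is given is treated as $0$.

1. If (B1) fails, set $(a_u,a_v)=(\alpha,0)$ for $\xi=0$ and $(0,\alpha)$ for $\xi=1$.
2. If (B2) fails at $c\in C$, let $c$ output a further independent uniform bit $\beta$. Set $(a_u,a_v)=(\alpha,0)$ for $\xi=0$ and $(0,\alpha\oplus\beta)$ for $\xi=1$.
3. If (B1) holds and (B3) fails, we may take $z\in\mathrm{pa}(C)\setminus\mathrm{pa}(v)$. Write $\zeta=y_z$ and set $a_u=a_v=\alpha\oplus\xi\zeta$.

Each is a split kernel. If $S$ omits a vertex of $C$, the outputs in $S\cap C$ are independent of one another and of $(a_u,a_v)$. The law of that pair depends only on $\xi$, and it is a product except in case 3, where $u$ and $v$ are adjacent. If $S\supseteq C$, then $S\cap(C\cup\{u,v\})$ is connected, and its law depends on $\xi$ only if it contains $u$ or $v$.

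Suppose that an extension exists. On any set of vertices that receive mutually consistent values, its marginal equals that of $q$.

In cases 1 and 2, send $0$ to $u$ and $1$ to $v$. In case 1, the nonadjacent vertices $u,v$ then output the same uniform bit. In case 2, we get $a_u\oplus a_v=\beta$, although $c$ is adjacent to neither. Both conclusions violate (K2).

In case 3, send $\xi_u$ to $u$, $\xi_v$ to $v$, and $\zeta$ to all children of $z$. Then

$$a_u\oplus a_v=(\xi_u\oplus\xi_v)\zeta.\tag{2}$$

If $z\notin\mathrm{pa}(u)$, this depends on a value that neither vertex receives. Otherwise, change the value sent into $C$ to $\zeta'\ne\zeta$. Equation (2) is unaffected, while $\alpha\oplus a_v=\xi_v\zeta'$. Hence $\alpha\oplus a_u=\xi_u\zeta\oplus\xi_v$. The marginal on $C\cup\{u\}$ then depends on the value sent to $v$, a contradiction. ∎

Case 3 is the usual monogamy of the Popescu–Rohrlich (PR) box. Case 2 replaces a setting by an outcome, in the manner of Fritz [14]. Case 1 resembles the argument against perfect correlation in the triangle [2] and involves no Bell test.

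The harder direction is that no other obstruction exists, even when all edges are interrupted at once. In Appendix A we show that (B1)–(B3) force the bridges to be nested. We then build the extension by conditionally independent gluing, a device familiar from marginal problems [15].

### C. Observational data

For a district $D$, call $q_D(a_D|a_{\mathrm{pa}(D)})$ the *factor* of $q$ on $D$. We call $D$ *monogamy-free* if every such factor is also the factor of a kernel that has an extension.

**Lemma 1.** *$\mathcal{MI}(G)=\mathcal{VVS}(G)$ if and only if every district is monogamy-free.*

The proof is in Appendix B. If $D$ contains no directed edge, its factor is the whole kernel $q_D$. Applying Theorem 1 to the graph that retains only the edges into $D$ gives the converse statement below.

**Corollary 1.** *Conditions (B1)–(B3) imply $\mathcal{MI}(G)=\mathcal{VVS}(G)$. The converse holds if no directed edge joins two vertices of the same district. In particular, it holds for all semi-network type DAGs of Ref. [1].*

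A directed edge inside a district hides part of the kernel, and the criterion changes. We settle this case when $D$ is *complete*, meaning that its vertices are pairwise adjacent.

Let $H$ be the directed graph formed by the observed edges into $D$. Its *outputs* are the vertices of $D$, and its *inputs* are those of $\mathrm{pa}(D)\setminus D$. A *cut* is a nonempty vertex set $A$ such that:

- $A$ is closed under taking parents;
- $A$ omits at least one output;
- every vertex of $A$ is a parent of every output outside $A$.

Apply the following two operations repeatedly, in any order, until neither applies:

1. Delete an output that has no parents.
2. For a cut $A$, replace the graph by its induced subgraphs on $A$ and on the complement of $A$.

We call the resulting graphs the *pieces* of $D$.

**Theorem 2 (Observational classification).** *A complete district is monogamy-free if and only if, within each of its pieces, every vertex has at most one child. For a DAG with one parentless latent variable, this condition on the children of that variable is equivalent to $\mathcal{GPT}(G)=\mathcal{VVS}(G)$.*

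The proof is in Appendix C. The theorem says that the sufficient condition of Ref. [1] becomes necessary after two elementary reductions.

For example, add to the instrumental scenario $X\to A\to B$ an outcome $C$ that shares the latent parent of $A$ and $B$. If $A$ is the only observed parent of $C$, there is a gap. If $X$, $A$ and $B$ are all parents of $C$, then $\{X,A,B\}$ is a cut and there is no gap. In the latter graph, the bridge $\{B\}$ of $X$ violates (B3). Its monogamy is therefore visible in experiments but not in passive data.

With two latent variables, a gap occurs already for three observed variables.

**Proposition 1.** *In the unrelated confounders scenario, where $A\leftarrow B\to C$ and $\Gamma$ is the path $A-B-C$, we have $\mathcal{MI}\subsetneq\mathcal{VVS}$.*

*Proof.* Let $a,c\in\{1,2,3,4\}$. Put $p(a,0,c)=1/16$ if $a=c$ or $a=1$. Put $p(a,1,c)=1/16$ if $a=c$ or $c=1$. Put $p(1,2,1)=1/8$, and let all other entries vanish.

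Let $r_0$ and $r_1$ be uniform on pairs $(a,c)$, and let $r_2$ be the point mass at $(1,1)$. A split kernel for $p$ is given by $q(a,y,c|y)=p(a,y,c)$ and, for $b\ne y$,

$$q(a,b,c|y)=\bigl[r_y(a,c)-p(a,y,c)\bigr]\frac{p_B(b)}{1-p_B(y)}.$$

Now suppose that an interrupted kernel gives $p$. Write $A^y$ and $C^y$ for the outputs on receiving $y$. For $y\in\{0,1\}$, independence gives $\Pr(A^y=j)\Pr(C^y=j)\ge1/16$ for all four $j$. By the arithmetic–geometric mean inequality, both variables are uniform.

It follows that $A^0=1$ forces $B=0$, and that $C^1=1$ forces $B=1$. But the events $A^0=1$ and $C^1=1$ are independent and have positive probability, a contradiction. ∎

### D. Monogamy and hidden mediators

We now allow latent vertices to have parents. The *latent projection* of $G$ has $x\in\mathrm{pa}(v)$ when a directed path with latent interior runs from $x$ to $v$. It makes $u$ and $v$ adjacent when some latent vertex has such paths to both. Split kernels and bridges depend only on this projection.

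Interruption acts on the actual edges leaving observed vertices. Such an edge *reaches* $v$ if it begins a directed path to $v$ with latent interior. An interrupted kernel now takes one value for each of these edges, and $Q_S$ may depend only on the edges that reach $S$.

**Theorem 3 (Constraints that survive mediators).** *Fix a latent projection.*

1. *If (B1) fails for some bridge, every DAG with this projection has a split kernel with no extension.*
2. *Suppose that (B1) holds for all bridges. Suppose also that, for every $x$, any two adjacent children of $x$ are reached by a common edge leaving $x$. Then every split kernel has an extension.*

The proof is in Appendix D. The extra hypothesis in part 2 can always be met by adding latent mediators, without changing the projection. Thus (B1) alone decides whether a causal diagram has interventional monogamy regardless of its hidden structure.

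The smallest example has binary variables, edges $U\leftarrow X\to W$, and a path $U-C-W$ in $\Gamma$. Send $0$ to $U$ and $1$ to $W$. The union bound and the independence of $U$ and $W$ give

$$p(U{\ne}C\,|\,X{=}0)+p(W{\ne}C\,|\,X{=}1)\ \ge\ \sum_{j=0,1}p(U{=}j\,|\,X{=}0)\,p(W{\ne}j\,|\,X{=}1).\tag{3}$$

This holds in every GPT, on every DAG with that projection. The split kernel of case 1 above makes the left side $0$ and the right side $1/2$.

With a single latent source, (B1) is automatic, and the extension can be made physical. Let $G$ have one latent vertex $\Lambda$, which is parentless. Form $G^+$ by adding a latent vertex $\mu_{uv}$ for each pair of children $u,v$ of $\Lambda$ with a common observed parent. The parents of $\mu_{uv}$ are $\Lambda$ and $\mathrm{pa}(u)\cap\mathrm{pa}(v)$, and its children are $u$ and $v$. The two graphs have the same latent projection and the same classical model [18].

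Recall that BoxWorld is the GPT whose states are all no-signalling boxes [3]. We write $\mathcal{BW}$ for its causal model.

**Theorem 4 (Physical interpretation).** *For every such $G$,*

$$\mathcal{BW}(G^+)=\mathcal{GPT}(G^+)=\mathcal{VVS}(G).$$

*The mediators need only measure their systems and send classical messages.*

The proof, also in Appendix D, uses additive secret sharing. Pairwise mediators suffice however many children a variable has.

This bears on a question of Centeno and Wolfe [7, Sec. VI]. One party has setting $X$ and outcome $A$. On the other side, the source and a setting $Y$ feed either one mediator with children $B,C,D$, or three mediators with two children each. They ask whether these graphs are equivalent in quantum theory.

Theorem 4 shows that they are equivalent in BoxWorld and for the union of all GPTs. Indeed, the measurements that its proof assigns to $B$, $C$ and $D$ can be made inside their mediators, which also receive $Y$.

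For quantum theory, Centeno and Wolfe conjectured that the graphs are separated by a maximal CHSH violation between $A$ and $B$ together with $B=C=D$. Quantum secret sharing [19] shows that this distribution does not separate them.

**Proposition 2.** *Three pairwise mediators can produce CHSH value $2\sqrt2$ and $B=C=D$ in quantum theory.*

*Proof.* Encode half of a Bell pair in the Steane code [20], whose qubits are indexed by the nonzero vectors of $\mathbb F_2^3$. Each of the two logical Pauli operators $\sigma_x,\sigma_z$ is the product of the corresponding physical operators over any triple $\{i,j,i+j\}$.

Give the mediators the qubits $\{100,010,001\}$, $\{110,101\}$ and $\{011,111\}$. Each measures all its qubits in the basis selected by $Y$ and forwards the results. The union of any two shares contains a triple $\{i,j,i+j\}$, so $B$, $C$ and $D$ all compute the same logical outcome. The usual CHSH measurements at $A$ complete the protocol. ∎

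## III. Discussion

For interventional data and parentless latent variables, interrupting edges adds constraints exactly when a bridge violates one of three conditions. Table I compares them.

| Failed condition | Contradiction produced by interruption | Survives all mediators? |
|---|---|---|
| (B1) | Two independent children share a random bit | Yes |
| (B2) | Two children jointly learn a remote outcome | No |
| (B3) | A group of outcomes reveals a remote setting | No |

*Table I. The three obstructions to extending a split kernel.*

The last column matters when interpreting data. A violation of Eq. (3) refutes the causal diagram, whatever its hidden structure. A violation of a single-source monogamy relation, by a distribution in $\mathcal{VVS}$, can always be explained in BoxWorld by mediators that the diagram does not show.

We have not obtained an observational classification for districts that contain a directed edge and are not complete. For those, Corollary 1 gives a sufficient condition and Proposition 1 gives an obstruction. We also leave open the classification for an arbitrary fixed placement of mediators, and whether pairwise mediators suffice for all quantum correlations.

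## Appendix A: Proof of sufficiency in Theorem 1

Assume (B1)–(B3) and fix a split kernel $q$. We write $q(a_M|a_B;y)$ for a conditional probability under $q(\cdot|y)$. Two sets *touch* if they intersect or are joined by an edge of $\Gamma$.

### 1. Structure of bridges

**Lemma 2.** *If two bridges touch, one contains the other. If $c$ lies in a bridge $C$ and $\mathrm{pa}(c)\ne\mathrm{pa}(C)$, then $c$ lies in a strictly smaller bridge.*

*Proof.* Let $C$ touch a bridge $C'$ of $z$, and suppose that neither contains the other. Their union is connected, so there are $u\in C'\cap\partial C$ and $u'\in C\cap\partial C'$. Then $z\in\mathrm{pa}(u')\subseteq\mathrm{pa}(C)\subseteq\mathrm{pa}(u)$ by (B3). This is impossible, since $C'$ contains no child of $z$.

For the second claim, take $z\in\mathrm{pa}(C)\setminus\mathrm{pa}(c)$. Let $C'$ be the component of $V\setminus\mathrm{ch}(z)$ containing $c$. By (B3), $\partial C\subseteq\mathrm{ch}(z)$, so $C'\subseteq C$. The inclusion is strict because $C$ contains a child of $z$. Hence $\partial C'$ contains a vertex of $C$. By (B2), it also contains a vertex of $\partial C$. So $C'$ is a bridge. ∎

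Let $C_1,\dots,C_k$ be the maximal bridges strictly inside a bridge $C$, and put $C^\circ=C\setminus\bigcup_iC_i$. By Lemma 2, the $C_i$ do not touch one another, and every $c\in C^\circ$ has $\mathrm{pa}(c)=\mathrm{pa}(C)$.

Let $\mathcal F$ be any family of pairwise non-touching bridges, and let $W$ be disjoint from them. For $M\subseteq W$, let $\mathcal F(M)$ be the union of the members adjacent to $M$. By (B1), each member is adjacent to at most one component of $W$. Therefore (K2) gives

$$q\bigl(a_W\,\big|\,a_{\bigcup\mathcal F};y\bigr)=\prod_{M\text{ component of }W}q\bigl(a_M\,\big|\,a_{\mathcal F(M)};y\bigr).\tag{A1}$$

By (B3) and (K1), the factor for $M$ depends on $y$ only through $y_{\mathrm{pa}(M)}$.

### 2. Tables of outcomes

For each bridge $C$, we define a random *table* $(A_C^s)_s$, with one entry $A_C^s\in\mathcal X_C$ for each $s\in\mathcal X_{\mathrm{pa}(C)}$. Superscripts are restricted to the relevant parents as needed.

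First draw the tables of $C_1,\dots,C_k$ independently. Then, independently for each $s$, draw the coordinates in $C^\circ$ from

$$q\bigl(a_{C^\circ}\,\big|\,A^s_{C_1},\dots,A^s_{C_k};s\bigr).$$

The remaining coordinates of $A_C^s$ are the $A_{C_i}^s$.

By induction and (K2), $A_C^s$ has law $q_C(\cdot|s)$. In particular, all conditioning events used in this appendix have positive probability. The coordinate of $A_C^s$ at $c$ depends on $s$ only through $s_{\mathrm{pa}(c)}$, so $A_c^{y^c}$ is well defined.

### 3. The extension

Fix lists $(y^v)_v$. An edge $uv$ of $\Gamma$ *agrees* if $y^u$ and $y^v$ coincide on $\mathrm{pa}(u)\cap\mathrm{pa}(v)$. The *cells* of a set are its components when only agreeing edges are retained.

A family $\mathcal F$ of pairwise non-touching bridges is *admissible for $S$* if every bridge $C$ with $|S\cap\partial C|\ge2$ lies in a member of $\mathcal F$. The family $\mathcal F_0$ of maximal bridges is admissible for every $S$.

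If $\mathcal F$ is admissible for $S$, the lists in any cell $M$ of $S\setminus\bigcup\mathcal F$ are consistent. To see this, join two children of $x$ in $M$ by a simple path of agreeing edges. A maximal stretch of non-children on this path would lie in a bridge with two boundary vertices in $S$, and hence in $\bigcup\mathcal F$. So the path stays in $\mathrm{ch}(x)$, and its endpoints receive the same value of $x$. Write $y^M\in\mathcal X_{\mathrm{pa}(M)}$ for the combined list.

Define a distribution $P_{S,\mathcal F}$ on $\mathcal X_S$ as follows.

1. Draw the tables of the members of $\mathcal F$ independently.
2. Each $c\in S\cap\bigcup\mathcal F$ outputs $A_c^{y^c}$.
3. Given the tables, draw the cells $M$ of $S\setminus\bigcup\mathcal F$ independently, each from $q\bigl(a_M\,\big|\,A^{y^M}_{\mathcal F(M)};y^M\bigr)$.

Set $Q=P_{V,\mathcal F_0}$. If all lists come from one $y$, the cells are ordinary components, and (K2) and (A1) give $Q=q(\cdot|y)$. It remains to show that $Q$ is an interrupted kernel.

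### 4. Verification

*The marginal $Q_S$ equals $P_{S,\mathcal F_0}$.* Condition on the tables. Marginalize each cell $M$ of $V\setminus\bigcup\mathcal F_0$ to $S\cap M$, and apply (A1). All edges inside $M$ agree, so the components of the sets $S\cap M$ are exactly the cells of $S\setminus\bigcup\mathcal F_0$. This proves the claim. In particular, $Q_S$ depends only on the lists of vertices in $S$.

*A member with at most one boundary vertex in $S$ can be removed.* Let $\mathcal F$ be admissible for $S$, and let $C\in\mathcal F$ satisfy $|S\cap\partial C|\le1$. Replace $C$ by $C_1,\dots,C_k$. The resulting family $\mathcal F'$ is admissible, and we claim that $P_{S,\mathcal F}=P_{S,\mathcal F'}$.

In the construction of $P_{S,\mathcal F}$, the tables of the members of $\mathcal F'$ are independent. Condition on them, and put $S_s=\{c\in S\cap C^\circ:y^c=s\}$. The sets $S_s$ are then independent, with laws

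$$q\bigl(a_{S_s}\,\big|\,A^s_{C_1},\dots,A^s_{C_k};s\bigr).$$

If $S\cap\partial C=\emptyset$, no cell reads the table of $C$. If $S\cap\partial C=\{u\}$, only the cell $M$ containing $u$ reads it, at the index $s_0=y^u_{\mathrm{pa}(C)}$. In this case, merge $M$ with $S_{s_0}$. Under $q$, the set $C$ is independent of the other members of $\mathcal F$. So the chain rule gives the merged set the law

$$q\bigl(a_{M\cup S_{s_0}}\,\big|\,A^{s_0}_{C_1},\dots,A^{s_0}_{C_k},A^{y^M}_{\mathcal F(M)\setminus C};y^M\bigr).$$

The old cells and the sets $S_s$, after this possible merger, partition $S\setminus\bigcup\mathcal F'$ into conditionally independent groups. Edges within a group agree. Edges between groups disagree: for two old cells this holds by definition, and otherwise the two lists differ on $\mathrm{pa}(C)$. The components of the groups are therefore the new cells. Applying (A1) to each group yields $P_{S,\mathcal F'}$.

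*Property (K2) holds.* Start from $\mathcal F_0$ and repeat this replacement until every member $C$ has $|S\cap\partial C|\ge2$. By (B1) and (B2), the set $S\cap(C\cup\partial C)$ is then connected. So each table is read by only one component of $S$. The tables are independent, and the cells are independent given the tables. Hence different components of $S$ are independent. ∎

## Appendix B: Proof of Lemma 1

Kernels of both kinds are products of arbitrary kernels on the districts. This gives the "if" direction.

Conversely, take a split kernel on $D$ and let all other vertices be independent and uniform. Suppose that the resulting distribution $p$ also comes from a kernel $q'$ that has an extension.

Fix a topological order. For any split kernel giving $p$ and any initial segment $S$, we have

$$p(a_S)=q_S(a_S|a)=\prod_{D'}q_{S\cap D'}(a_{S\cap D'}|a),$$

where $D'$ runs over the districts. Taking successive ratios shows that, on the support of $p$, the factor on $D$ equals $\prod_{v\in D}p(a_v|a_{<v})$. This is the formula of Tian and Pearl [16].

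The two factors on $D$ thus agree wherever the first is nonzero. For fixed values outside $D$, both sum to one over $a_D$. Hence they agree everywhere. ∎

## Appendix C: Proof of Theorem 2

On a complete district, (K2) is vacuous and an interrupted kernel is an ordinary no-signalling box. We write factors as $p(a|e)$, where $e$ is the value of the inputs.

### 1. The two reductions

Let $\mathcal M(H)$ be the set of factors of either kind of kernel. Let $A$ be a cut or a single parentless output, and let $z$ denote the joint value of its vertices. We claim that $p\in\mathcal M(H)$ if and only if

$$p=p_A\,p^z,\qquad p_A\in\mathcal M(H[A]),\qquad p^z\in\mathcal M(H-A)\ \text{ for all }z.$$

Given a kernel for $p$, its marginal on the outputs in $A$ yields $p_A$. To obtain $p^z$, send $z$ along all edges leaving vertices of $A$, and condition on the outputs in $A$ matching $z$. The probability of this event does not depend on the remaining received values, so the conditional kernel is again of the same kind. If the probability is zero, choose $p^z$ arbitrarily.

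Conversely, run independent kernels for $p_A$ and for every $p^z$. If $A$ is a cut, each remaining output reports its outcome in the kernel whose index $z$ it receives. If $A$ is a parentless output, use its outcome as the index.

The two models therefore coincide on $H$ exactly when they coincide on every piece. They coincide on a piece in which every vertex has at most one child, since the two kinds of kernel are then the same. It remains to treat a piece in which some vertex has two children.

### 2. Forcing a PR box from observations

Call two outputs $m,n$ *linked* in either of the following situations.

- **(I)** A directed path runs from an input through $m$ to $n$, and $n$ is not a child of any vertex preceding $m$ on it.
- **(II)** Disjoint directed paths run from inputs to $m$ and to $n$, and neither $m$ nor $n$ is a child of a vertex on the other's path.

The other outputs on these paths are *relays*.

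To a link we associate a split kernel. Each relay copies the value received from its predecessor, and outputs off the paths give $0$. The outputs $m,n$ use the values $\sigma,\tau\in\{0,1\}$ received from their predecessors as the settings of a PR box. Thus they give uniform bits with $m\oplus n=\sigma\tau$. In situation (I), the input has two further values $\mathsf c_0,\mathsf c_1$. On receiving $\mathsf c_j$, the output $m$ gives $j$, while $n$ stays uniform.

We hold all unused inputs at $0$. Consider any interrupted kernel with the same factor. Write $m^\sigma$ and $n^\tau$ for the outcomes when these vertices receive the lists that occur with settings $\sigma$ and $\tau$. The definition of a link ensures that each list is determined by the corresponding setting. We claim that these outcomes are uniform bits and that

$$m^\sigma\oplus n^\tau=\sigma\tau\qquad\text{for all }\sigma,\tau\in\{0,1\}.\tag{C1}$$

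In situation (II), this is observed directly. In situation (I), we use the fact that the probability of an observed configuration is a lower bound for each of its marginal events, at the lists it prescribes. The input $\mathsf c_\tau$ shows that $n^\tau$ is uniform. The input $\sigma$ gives, for both $\tau$,

$$\Pr(m^\sigma=\tau,\ n^\tau=\tau\oplus\sigma\tau)\ge\tfrac12.$$

So $m^\sigma$ is uniform too. Two uniform bits that take a prescribed pair of values with probability $1/2$ have constant sum, which proves (C1). The use of a PR box in the instrumental scenario follows Ref. [17].

Finally, each bit in (C1) is independent of the outcome of any third vertex [8]. Indeed, conditioning on that outcome leaves a no-signalling box satisfying (C1), and every such box has uniform marginals.

### 3. Three consequences of equality

**Lemma 3.** *Suppose that the two models coincide on $H$.*

*(a) Let $w,b$ be linked, with no relay after $b$. Let $t$ be an input with $t\to w$ and $t\not\to b$. If $v\ne w$ is a child of $t$ and is not a relay, then $b\to v$.*

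*(b) If $t$ is an input with $t\to w\to b\to v$, $t\to v$ and $t\not\to b$, then $w\to v$.*

*(c) An output descended from an input $r$ has at most one child outside $\mathrm{ch}(r)$.*

*Proof.* In each kernel below, an output that uses one side of the PR box receives both its setting and the instruction to use it. Since the box is no-signalling, (K1) holds.

(a) Suppose $b\not\to v$. Add a flag bit to $t$, which relays do not copy. With flag $0$, use the kernel of the link, so that (C1) is forced for $w$ and $b$. With flag $1$, let $w$ output $0$, and let $v$ use the side of the box belonging to $w$, with setting $0$.

Take flag $1$ and all other input values $0$. Two configurations occur, each with probability $1/2$. They have $b=v=0$ and $b=v=1$, with all other outputs $0$. The vertex $v$ receives the same list in both, so its outcome $v^*$ on that list is uniform. The first configuration gives $\Pr(v^*=0,\,b^0=0)\ge1/2$. Hence $v^*=b^0$, contradicting their independence.

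(b) Suppose $w\not\to v$. Use the link $t\to w\to b$. When $t=1$, let $v$ output the same box outcome as $w$, and otherwise let it output $0$. By acyclicity, $v$ is a parent of neither $w$ nor $b$, so (C1) is still forced.

At $t=1$ the observed value of $b$ is always $0$. Thus $v$ receives a fixed list, and its outcome on that list equals $w^1$. This again contradicts independence.

(c) Suppose that a directed path starts with $r\to m$ and ends at an output with two children $u,v\notin\mathrm{ch}(r)$. Use the kernel of situation (I), with the second side of the box shared between $u$ and $v$. Its outcome goes to $u$ if $\tau=0$ and to $v$ if $\tau=1$. The other of the two vertices outputs $0$.

The argument for (C1) gives $u^0=m^\sigma$ and $v^1=m^\sigma\oplus\sigma$. Hence $u^0\oplus v^1=\sigma$. The lists of $u^0$ and $v^1$ do not depend on $\sigma$, so the box signals, a contradiction. ∎

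### 4. Finding a cut

Let $H$ be a piece in which some vertex has two children, and suppose that the two models coincide on $H$. Every output has a parent, so every output descends from an input.

If every input has at most one child, take an output with two children and an input $r$ from which it descends. The only child of $r$ lies on the path to that output, so Lemma 3(c) is violated.

Otherwise, choose an input $t$ with the largest number of children. Put $N=\mathrm{ch}(t)$, so that $|N|\ge2$. Let $K$ be the set of outputs outside $N$. It is nonempty because $\{t\}$ is not a cut. Fix a topological order, let $w$ be the first vertex of $N$, and put $T=N\setminus\{w\}$.

*Step 1. If $w'\in N$ has a child $b\in K$, then $w'=w$ and $w$ is a parent of all of $T$.*

The path $t\to w'\to b$ is a link. For each $v\in N\setminus\{w'\}$, part (a) gives $b\to v$, and then part (b) gives $w'\to v$. So $w'$ comes first in $N$.

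*Step 2. If an input $s$ has a child $b\in K$, then $N\setminus\mathrm{ch}(s)=\{w\}$ and $w$ is a parent of all of $T$.*

By the choice of $t$, the set $N\setminus\mathrm{ch}(s)$ is nonempty. Each of its elements $w'$ is linked to $b$ without relays. We use $t\to w'\to b$ or $s\to b\to w'$ if one of these paths exists, and situation (II) otherwise.

If there were two such elements, part (a) would make both of them children of $b$, contradicting (c). So $w'$ is unique. Now apply (a) with the input $s$ and with the roles of $b$ and $w'$ exchanged. It gives $w'\to v$ for all $v\in N\setminus\{w'\}$, so $w'=w$.

The first vertex of $K$ has a parent, which lies in $N$ or is an input. Hence Step 1 or Step 2 applies, and $w$ is a parent of all of $T$.

*Step 3. Every $b\in K$ is a parent of all of $T$.*

By (a), it suffices to link $w$ and $b$ with all relays in $K$ and none after $b$. If a directed path runs from $w$ to $b$ through $K$, prefix it with $t\to w$.

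Otherwise $w\not\to b$, and tracing parents backwards, together with Step 1, gives a path to $b$ through $K$ from an input. Take a shortest one, $s\to b_1\to\dots\to b_k=b$. By Step 2, $s\not\to w$. For $i<k$ we have $s\not\to b_{i+1}$, so (c) gives $b_i\not\to w$. If $b\to w$, we are in situation (I). If not, this path and $t\to w$ give situation (II).

*Step 4. Every input $r$ with $r\to w$ is a parent of all of $T$.*

Suppose $r\not\to v$ for some $v\in T$. Then $r\to w\to v$ is a link. By Step 2, $r$ has no child in $K$.

Let $b$ be the first vertex of $K$. If $b$ has a parent in $N$, Step 1 gives $w\to b$. Otherwise it has an input parent $s$, and Step 2 gives $s\to v$ and $s\not\to w$. Part (a), applied to the linked pair $v,w$ and the input $s$, again gives $w\to b$. So $w$ has two children $v,b$ outside $\mathrm{ch}(r)$, contradicting (c).

By Steps 1–4, every vertex of $A=K\cup\{w\}\cup\mathrm{pa}(K\cup\{w\})$ is a parent of all of $T$. Acyclicity ensures that $A$ contains no vertex of $T$. Hence $A$ is a cut, which a piece cannot have.

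This proves the first statement of Theorem 2. The second follows from Lemma 1 and the equality $\mathcal{GPT}=\mathcal{MI}$ for one latent variable. ∎

## Appendix D: Proofs of Theorems 3 and 4

### 1. Proof of Theorem 3

Suppose that $u,v\in\partial C$ are nonadjacent, where $C$ is a bridge of $x$. No edge leaving $x$ reaches both, since its head would be a latent common cause. No edge leaving $x$ reaches $C$. Send $0$ along the edges that reach $u$, and $1$ along the other edges leaving $x$. The contradiction in case 1 of Sec. II B follows unchanged.

For part 2, call $v$ *sound* if, for each parent $x$, all edges from $x$ that reach $v$ carry the same value. Let $M$ be a component of the set of sound vertices, and join two children of $x$ by a shortest path in $M$.

If this path left $\mathrm{ch}(x)$, the two vertices flanking a maximal stretch of non-children would be adjacent by (B1), giving a shorter path. So it stays in $\mathrm{ch}(x)$. Consecutive vertices are reached by a common edge from $x$, and therefore receive the same value. Thus $M$ has a consistent list $y^M$.

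Draw these components independently from $q_M(\cdot|y^M)$, and let all other vertices output a fixed symbol. By (K2) for $q$, the marginal on any $S$ is the product of the marginals of $q$ on the components of the sound part of $S$, together with point masses. It satisfies (K2) and depends only on the edges that reach $S$. When the edges leaving each vertex agree, all vertices are sound and we recover $q$. ∎

### 2. Proof of Theorem 4

Equation (1) gives $\mathcal{BW}(G^+)\subseteq\mathcal{GPT}(G^+)\subseteq\mathcal{VVS}(G^+)=\mathcal{VVS}(G)$.

For the reverse inclusion, take a split kernel $q$ and let $D$ be the set of children of $\Lambda$. Vertices outside $D$ sample their outcomes locally. Identify each alphabet with a cyclic group.

We define a box whose parties are the vertices of $D$ and the mediators. The input of each party is a list of values for its observed parents. The *team* of $v$ consists of $v$ and all mediators $\mu_{uv}$. Call $v$ *sound* if the inputs of its team all agree with its own.

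Two sound vertices agree on their common parents, because both agree with their shared mediator. We can therefore draw the outcomes $a_v$ of the sound vertices jointly from the corresponding marginal of $q$. Put $a_v=0$ for the other vertices of $D$. Independently for each $v$, split $a_v$ into uniformly random additive shares, one for each member of its team. Each party outputs the shares that it holds.

Consider any set $R$ of parties. If $R$ omits a member of the team of $v$, the shares of $a_v$ held in $R$ are uniform and independent of everything else held in $R$. So the marginal on $R$ is determined by the joint law of those $a_v$ whose whole team lies in $R$.

The inputs of $R$ determine which of these vertices are sound. By (K1), they also determine the joint law of their outcomes. The box is therefore no-signalling, and hence is a state of BoxWorld.

Let $\Lambda$ prepare this state and distribute its parts. Each mediator measures according to the values of its parents and forwards each share to the corresponding child. Each $v\in D$ measures its own part and outputs the sum of its shares. In a run of $G^+$, every vertex is sound, so summing over the shares gives the distribution $q(a|a)$. ∎
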